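# The Critical Exploration Rate of Q-Learning in Large Gaussian Coordination Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much exploration Q-Learning needs in order to reach the same fixed point from every initial condition in a large random coordination game. The game has a fixed number $p\ge2$ of players, $N\to\infty$ actions each, and standard Gaussian payoffs with pairwise correlation $\Gamma/(p-1)>0$. We prove that, with high probability, the critical exploration rate is
$$T_{\rm crit}=\frac{\sqrt{\Gamma}+\sqrt{1+\Gamma}+o(1)}{\sqrt{2\ln N}},$$
both in continuous time and for every step size of the discrete update. This exceeds the generating-functional prediction by a factor of order $N^{(p-1)/2}/\sqrt{\ln N}$. Below the threshold, the number of stable, nearly pure Quantal Response Equilibria (QRE) is at least a power of $N$. Slightly below it, every continuous-time trajectory either converges to almost uniform play, with vanishing payoff, or concentrates on one action profile of almost maximal welfare. Finally, at exploration rates of order $N^{-1/2}$ or more, asymptotic extinction in a QRE affects either almost none or almost all of a player's actions.

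## Introduction

Exploration stabilises multi-agent learning. If Q-Learning agents explore enough, they reach the same equilibrium wherever they start. If they explore less, the outcome may depend on the initial condition, or there may be no convergence. Locating the boundary between these regimes is a basic problem, and random games allow one to pose it for typical payoffs.

Chan et al. (2025) studied this problem for Gaussian coordination games with a generating-functional calculation. They predict a critical rate of order $N^{-(p-1)/2}$, which for many players is twice as large in identical-payoff games as in zero-sum games. They also predict *asymptotic extinction*: a small, constant fraction of the actions receives probability $o(1/N)$. They close by asking how exploration should be chosen when the objective is welfare.

We find the critical rate rigorously, with its exact leading constant, for every coordination game in this ensemble. It is set by a few exceptional action profiles, which a calculation based on the typical action does not detect.

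**Related Work and Our Contribution.** The ensemble and its mean-field analysis are due to Galla and Farmer (2013) and Sanders, Farmer and Galla (2018). Convergence of continuous Q-Learning has been proved for weighted potential games (Leonardos and Piliouras 2022) and weighted zero-sum polymatrix games (Leonardos, Piliouras and Spendlove 2021). Games with intermediate correlation belong to neither class.

For arbitrary games, Hussain, Belardinelli and Piliouras (2023) prove global convergence when exploration exceeds $p-1$ times the largest influence of one player on another's payoff. In our ensemble this requires a rate of order $\sqrt{\ln N}$, which is too large by a factor of order $\ln N$. See Wang (2026) for spectral criteria for logit fixed points.

Without exploration, Rinott and Scarsini (2000) showed that positive correlation produces a diverging number of pure Nash equilibria. Our lower bound is a positive-exploration version of that phenomenon. Best-response dynamics in related random games are analysed by Mimun, Quattropani and Scarsini (2024), Collevecchio et al. (2024), and Ashkenazi-Golan, Mergoni Cecchelli and Plumb (2025).

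Our main contribution is the matching upper bound. Once the nearly pure equilibria disappear, so does every other obstruction to global convergence, including further mixed equilibria, cycles and chaotic orbits. The proof uses no potential function. The same argument describes all continuous-time trajectories slightly below the threshold. A separate argument gives the all-or-nothing law for extinction.

## Preliminaries

**Multiplayer normal form games.** There are $p\ge2$ players with action set $\mathcal A=\{1,\dots,N\}$. Player $i$ receives $\Pi^i(\mathbf a)$ at the profile $\mathbf a\in\mathcal A^p$. Given mixed strategies $x=(x^1,\dots,x^p)$, let $x^{-i}=\bigotimes_{j\ne i}x^j$. The expected reward of action $a$ is
$$R^i_a(x)=\sum_{\mathbf c\in\mathcal A^{p-1}}x^{-i}(\mathbf c)\,\Pi^i(a,\mathbf c).$$

**Constructing payoff matrices.** The vectors $(\Pi^1(\mathbf a),\dots,\Pi^p(\mathbf a))$ are independent centred Gaussians. Their entries have variance $1$ and pairwise correlation $\rho=\Gamma/(p-1)$, where $\Gamma\in[-1,p-1]$. Coordination games are those with $\Gamma>0$. The endpoints $\Gamma=-1$ and $\Gamma=p-1$ give zero-sum and identical-payoff games.

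Throughout, $p$ and $\Gamma$ are fixed and $L=\ln N$. "With high probability" (w.h.p.) means with probability tending to $1$ as $N\to\infty$.

**Q-Learning.** With exploration rate $T>0$ and step size $\alpha\in(0,1]$, the update is
$$Q^i(t+\alpha)=(1-\alpha)Q^i(t)+\alpha R^i(x(t)),\qquad x^i_a(t)=\frac{e^{Q^i_a(t)/T}}{\sum_b e^{Q^i_b(t)/T}},\tag{1}$$
for $t\in\{0,\alpha,2\alpha,\dots\}$. This is the update of Chan et al. with Q-values multiplied by $\alpha$. We use $\alpha=0$ for the continuous dynamics $\dot Q=R(x)-Q$. For every $\alpha$, the fixed points correspond to the QRE, that is, the solutions of $x^i_a\propto e^{R^i_a(x)/T}$.

**Definition 1 (Critical exploration rate).** For a given game and step size, $T_{\rm crit}$ is the infimum of those $T_0>0$ such that, for each $T\ge T_0$, all trajectories converge to one and the same point.

**Rescaling of $T$.** Our $T$ is unscaled; the normalised rate used by Chan et al. is $TN^{(p-1)/2}$. The relevant scale turns out to be $T=\tau/\sqrt L$. With $\Gamma_+=\max(\Gamma,0)$, define
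$$\tau_c=\frac{\sqrt{\Gamma_+}+\sqrt{1+\Gamma_+}}{\sqrt2},\qquad \lambda=\sqrt{2(1+\Gamma_+)},\qquad r(\tau)=\tau+\frac1{2\tau},\qquad \Sigma(\tau)=p\Big(1-\frac{r(\tau)^2}{\lambda^2}\Big).$$
The function $r$ increases on $[1/\sqrt2,\infty)$, and $r(\tau_c)=\lambda$.

### Analytic Background

Suppose $\Gamma>0$. The players' average payoff at a profile has variance $(1+\Gamma)/p$. Its maximum over the $N^p$ profiles is therefore $(\lambda+o(1))\sqrt L$ w.h.p. This is the optimal welfare per player.

Against pure opponents, the $N-1$ alternatives to a given action have total weight about $Ne^{1/(2T^2)}$ when $\tau>1/\sqrt2$. Together they act like one action with payoff $r(\tau)\sqrt L$. This is the free energy of the random energy model (Derrida 1981). The best profiles can thus sustain themselves when $r(\tau)<\lambda$, which explains the value of $\tau_c$.

There is also an almost uniform equilibrium. Lemma 4 shows that w.h.p., for every $T\ge1/L$, exactly one fixed point $Q^*$ satisfies $\|Q^*\|_\infty\le T/4$. We call it the *central QRE*. It gives every action probability $(1+o(1))/N$ and every player a payoff of size $O(N^{-(p-1)/2})$.

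## Beyond the Mean-Field Prediction

We state the results here and prove them in the Appendix.

### Stability Analysis

**Theorem 1.** *Let $p\ge2$ and $\Gamma\in[-1,p-1]$.*

*(a) Fix $\tau_0>\tau_c$. W.h.p., for all $T\ge\tau_0/\sqrt L$, all $\alpha\in[0,1]$, all initial conditions and all times,*
$$\|Q(t)-Q^*\|_\infty\le N^3\big(1+\|Q(0)\|_\infty\big)e^{-t/2}.$$

*(b) Suppose $\Gamma>0$, and fix $\tau_0\in[1/\sqrt2,\tau_c)$ and $\epsilon>0$. There is $c>0$ such that w.h.p. at least $N^{\Sigma(\tau_0)-\epsilon}$ profiles $\mathbf a$ have the following property. For every $0<T\le\tau_0/\sqrt L$ there is a QRE with $x^i_{a_i}\ge1-N^{-c}$ for all $i$, and it is asymptotically stable for every $\alpha\in[0,1]$.*

*In particular, if $\Gamma>0$, then $T_{\rm crit}\sqrt{2\ln N}\to\sqrt\Gamma+\sqrt{1+\Gamma}$ in probability, uniformly in the step size.*

The idea behind (a) is to look backwards in time. Call an action *heavy* if its probability exceeds a small negative power of $N$. Only boundedly many actions can be heavy in a unit of time. Each of them must have earned an exceptional payoff against actions that were heavy shortly before.

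Above $\tau_c$, a bounded set of actions can collect such payoffs only from a set that is larger by a fixed factor. The set of heavy actions would then grow exponentially into the past, while it can grow only linearly. So eventually no action is heavy, and a local contraction argument finishes the proof.

The same counting is nearly tight just below the threshold, and this constrains the trajectories there.

**Theorem 2.** *Let $\Gamma>0$ and $\epsilon\in(0,1/2)$. There is $\tau_1\in(1/\sqrt2,\tau_c)$ such that w.h.p., for every $T\ge\tau_1/\sqrt L$, each continuous-time trajectory satisfies one of the following.*

1. *It converges to the central QRE.*
2. *There is a profile $\mathbf a$ with $\Pi^i(\mathbf a)\ge(1-\epsilon)\lambda\sqrt L$ for all $i$, and*
$$\liminf_{t\to\infty}\frac1t\int_0^t\prod_i x^i_{a_i}(s)\,ds\ge1-\epsilon.$$

*Moreover, at $T=\tau/\sqrt L$ with fixed $\tau\in[\tau_1,\tau_c)$, the number of profiles that have probability above $1/2$ in some QRE is $N^{\Sigma(\tau)+o(1)}$ w.h.p.*

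### Asymptotic Extinction

The central QRE has no extinct actions. In the equilibria of Theorem 1(b), all but $o(N)$ actions have probability $o(1/N)$, by Markov's inequality. The next result excludes intermediate behaviour.

**Theorem 3.** *Let $p\ge2$, $\Gamma\in[-1,p-1]$ and $c,\epsilon\in(0,1)$. There is $\delta>0$ such that the following holds w.h.p. Let $x$ be any QRE at any rate $T$, and suppose that either*

1. *$T\ge cN^{-1/2}$, or*
2. *$T\ge cN^{-(p-1)/2}$ and $N\|x^j\|_2^2\le1/c$ for all $j$.*

*Then no player has both at least $\epsilon N$ actions of probability at least $\epsilon/N$ and at least $\epsilon N$ actions of probability at most $\delta/N$.*

For two players, the first case includes every fixed positive rate in the normalisation of Chan et al. For general $p$, the second case is the setting of their ansatz, in which the rescaled strategies have a finite second moment. So the predicted extinct fraction strictly between $0$ and $1$ does not occur in that setting.

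**Discussion.** Theorem 1 confirms that, at fixed pairwise correlation, more players require more exploration, and that stronger alignment does too. Both effects enter through the single parameter $\Gamma$. However, no fixed value of the normalised rate $TN^{(p-1)/2}$ guarantees uniqueness when $\Gamma>0$.

The factor of two also changes. Part (a) bounds the zero-sum threshold by $(1+o(1))/\sqrt{2L}$. The identical-payoff threshold is therefore larger by a factor of at least $\sqrt{p-1}+\sqrt p-o(1)$.

These statements concern all initial conditions as $N\to\infty$. They are compatible with the mean-field boundary describing simulations from random starts at moderate $N$.

By part (b), uniqueness fails for all $T\le1/\sqrt{2L}$. At all larger rates the central QRE exists. This gives the following consequence for welfare.

**Observation 1.** *If $\Gamma>0$, then w.h.p. every exploration rate with a unique QRE gives equilibrium payoffs $O(N^{-(p-1)/2})$, whereas the optimum is of order $\sqrt{\ln N}$.*

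## Conclusion

In large Gaussian coordination games, uniqueness of the QRE and global convergence of Q-Learning begin at the same exploration rate, to leading order and for every step size. Uniqueness costs almost all of the attainable welfare. Slightly less exploration leaves, in continuous time, only almost uniform play and almost optimal coordination.

We have not determined which of these outcomes a given distribution of initial conditions selects, or the finite-size corrections to the threshold. For $\Gamma\le0$ we have only an upper bound on $T_{\rm crit}$.

## Appendix

The proofs are arranged in six parts.

- A. Uniform estimates for the payoffs
- B. Diffuse trajectories
- C. Heavy actions
- D. Proof of Theorem 1
- E. Proof of Theorem 2
- F. Proof of Theorem 3

The letter $C$ denotes constants depending only on $p$ and $\Gamma$. We always take $N$ sufficiently large.

### A. Uniform estimates for the payoffs

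Put $A^i=\Pi^i/\sqrt L$, and let $\mathbf u$ be the uniform strategy. After singling out a player $j$, write a profile as $(b,\mathbf c)$, where $b$ is the action of $j$. Set
$$A^i[b,Y]=\sum_{\mathbf c}Y(\mathbf c)A^i(b,\mathbf c),\qquad A^i[x,Y]=\sum_b x_bA^i[b,Y].$$
For a $p$-tuple of arrays $W=(W^1,\dots,W^p)$, let
$$v(W)=\sum_i\|W^i\|_2^2+\rho\sum_{i\ne l}\langle W^i,W^l\rangle.$$
This is the variance of the corresponding linear combination of payoffs $\Pi$. Hence $\sqrt v$ is a seminorm, and $v(W)\le p\|W\|_2^2$.

The first lemma collects standard union bounds. Part (i) is the first-moment bound for averages of submatrices; compare Bhamidi, Dey and Nobel (2017).

**Lemma 1.** *There is $C_0=C_0(p)\ge\sqrt{2p}$ such that w.h.p. the following hold for all $i$ and all choices of $j$.*

*(i) For every integer $1\le k\le N$, we have $|A^i[x,Y]|\le C_0/\sqrt k$ whenever $\|x\|_1,\|Y\|_1\le1$ and $\|x\|_\infty,\|Y\|_\infty\le1/k$. In particular $|A^i(\mathbf a)|\le C_0$.*

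*(ii) $\|R^i(x)\|_2\le C_0\sqrt N\prod_{l\ne i}\|x^l\|_2$ for all real vectors $x^l$.*

*(iii) $\|R^i(\mathbf u,\dots,\mathbf u)\|_\infty\le N^{-1/3}$.*

*Proof.* In (i) it suffices to consider extreme points, which have $k$ entries equal to $\pm1/k$ and all others zero. There are at most $(4N^p)^k$ pairs of them. Each gives a Gaussian of variance $1/(k^2L)$, which violates the bound with probability at most $2N^{-C_0^2k/2}$. Sum over $k$.

For (ii), the supremum of a $p$-linear form over unit vectors is at most twice its maximum modulus over a product of $1/(2p)$-nets. This product has $e^{O(N)}$ points, and the form is standard Gaussian at each.

In (iii), each coordinate is a centred Gaussian of variance at most $1/N$. ∎

The distribution that a learner faces depends on the game. The next lemma shows that, at leading order, this dependence affects only boundedly many of the largest rewards. Write $\ell_{(n)}$ for the $n$th largest coordinate of $\ell$, and let $z_n=\sqrt{2\log_N(N/n)}$.

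**Lemma 2.** *For every $\eta>0$ there is $K$ such that the following holds w.h.p. For every player $j$ and every $W$ with $\sum_i\|W^i\|_1\le2$, the vector $\ell_b(W)=\sum_iA^i[b,W^i]$ satisfies*
$$\big|\ell_{(n)}(W)-\sqrt{v(W)}\,z_n\big|\le\eta\qquad\text{for all }K\le n\le N/2.$$

*Proof.* Fix a large integer $k$. Round each entry of $W$ towards zero to a multiple of $2/k$. Call the result $W'$, and let $W''=W-W'$. There are at most $(2pN^{p-1}+1)^k\le N^{pk}$ possibilities for $W'$.

The remainder has $\ell^1$ norm at most $2$ and entries of size at most $2/k$. Thus
$$|\sqrt{v(W)}-\sqrt{v(W')}|\le2\sqrt{p/k}.$$
Apply Lemma 1(i) to uniform distributions on $k$ actions. It shows that $|\ell_b(W'')|\le e_k:=2pC_0/\sqrt k$ for all but at most $2k$ actions. Therefore
$$\ell_{(n+2k)}(W')-e_k\le\ell_{(n)}(W)\le\ell_{(n-2k)}(W')+e_k.$$
Also $z_{n\pm2k}=z_n+o(1)$, uniformly for $4k\le n\le N/2$. Choose $k$ so that the errors from rounding total less than $\eta/2$.

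For fixed $W'$, we have $\ell_b(W')=\sqrt{v(W')/L}\,Z_b$ with independent standard Gaussians $Z_b$, and $v(W')\le4p$. Put $\eta'=\eta/(8\sqrt p)$. The Gaussian tail bound gives
$$\mathbb P\big(Z_{(n)}>(z_n+\eta')\sqrt L\big)\le\binom Nn\Big(\frac nN N^{-\eta'^2/2}\Big)^n\le\big(eN^{-\eta'^2/2}\big)^n.$$

For the lower tail, let $n\le0.6N$. The expected number of $Z_b$ above $(z_n-\eta')\sqrt L$ is at least $nN^{\eta'^2/9}$ if $z_n\ge\eta'/2$. Otherwise it is $(1-o(1))N$. By Chernoff's inequality, the count is below $n$ with probability at most $e^{-N^{c'}}$ for some $c'>0$.

Sum these bounds over $K-2k\le n\le0.6N$ and over all $W'$ and $j$. The total tends to zero when $K$ is large enough. ∎

A profile $\mathbf a$ is *built from* a set $B$ of player–action pairs if $(i,a_i)\in B$ for every $i$.

**Lemma 3.** *Fix $M$ and $\delta>0$. W.h.p., for every $B$ with $|B|\le M$ and every $U=(U^1,\dots,U^p)$ supported on profiles built from $B$,*
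$$\sum_i\langle A^i,U^i\rangle\le\sqrt{2|B|\,v(U)}+\delta\|U\|_2.$$

*Proof.* By homogeneity take $\|U\|_2=1$. For fixed $B$ and $U$, the left side is Gaussian with variance $v(U)/L\le p/L$. It exceeds $\sqrt{2|B|v(U)}+\delta/2$ with probability at most $N^{-|B|-\delta^2/(8p)}$.

There are $O(N^n)$ sets $B$ of size $n$. For each, $U$ lies in a sphere of bounded dimension. On the event of Lemma 1, both sides are Lipschitz in $U$ with constants independent of $N$. A union bound over $B$ and a net of bounded size proves the claim. ∎

### B. Diffuse trajectories

Let $q=Q/\sqrt L$. For times $t'\le t$, the dynamics give
$$q^i(t)=\omega\,q^i(t')+\int_{[t',t)}A^i[\,\cdot\,,x^{-i}(s)]\,k_t(ds),\tag{2}$$
where $0\le\omega\le e^{-(t-t')}$ and $k_t([t',t))=1-\omega$. In continuous time $k_t(ds)=e^{s-t}ds$. In discrete time $k_t$ gives mass $\alpha(1-\alpha)^{m-1}$ to $t-m\alpha$.

After time $\ln(1+\|Q(0)\|_\infty)$, we have $\|q\|_\infty\le C_0+1$. We move the origin of time to the first admissible time from this point on. Then
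$$\|q(t)\|_\infty\le C_0+1,\qquad\|q(t)-q(t')\|_\infty\le(2C_0+1)|t-t'|.\tag{3}$$

**Lemma 4.** *Fix $c\in(0,1/2]$. On the event of Lemma 1, the following holds for all $T\ge1/L$.*

*There is exactly one fixed point $Q^*$ in $\mathcal D=\{\|Q\|_\infty\le T/4\}$. Its probabilities are $(1+o(1))/N$ and its payoffs are $O(N^{-(p-1)/2})$.*

*If $\max_j\|x^j(t)\|_\infty\le N^{-c}$ for all $t\ge t_1$, then there is $t_2\le t_1+2L+3$ with*
$$\|Q(t)-Q^*\|_2\le e^{-(t-t_2)/2}\|Q(t_2)-Q^*\|_2\qquad(t\ge t_2).$$

*Proof.* On the convex set $\mathcal D$, all probabilities are at most $2/N$. The Jacobian $(\operatorname{diag}x^j-x^jx^{j\top})/T$ of the softmax therefore has norm at most $2L/N$. By Lemma 1(ii), the map $\Psi(Q)=R(x(Q))$ is $CL/\sqrt N$-Lipschitz on $\mathcal D$ in the Euclidean norm.

Lemma 1 also gives $\|\Psi(0)\|_2\le C$ and $\|\Psi(0)\|_\infty\le N^{-1/3}$. The Euclidean ball of radius $N^{-1/3}$ about $\Psi(0)$ thus lies in $\mathcal D$ and is mapped into itself. It contains a fixed point, which is unique in $\mathcal D$. The bound $\|Q^*\|_\infty\le2N^{-1/3}$ gives the claim on probabilities, and Lemma 1(ii) gives the claim on payoffs.

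Now let $t\ge t_1+L+1$. By (2), $q^i(t)=A^i[\,\cdot\,,Y]+O(1/N)$ with $\|Y\|_1\le1$ and $\|Y\|_\infty\le N^{-c}$. Pinsker's inequality and Lemma 1(i) give
$$\|x^i-\mathbf u\|_1^2\le\langle x^i-\mathbf u,\ln x^i\rangle=\frac{\sqrt L}{T}\langle x^i-\mathbf u,q^i\rangle\le CL^{3/2}N^{-c/2}.$$
Together with Lemma 1(iii), this yields $\|R(x(t))\|_\infty\le N^{-c/5}$.

By (2), after a further time $L+1$ the trajectory lies in $\mathcal D$ and stays there. Since $\Psi$ is $1/2$-Lipschitz on $\mathcal D$, the distance to $Q^*$ decays at rate at least $1/2$ in continuous time. In discrete time it contracts by $1-\alpha/2$ per step. ∎

### C. Heavy actions

Write $T=\tau/\sqrt L$ and put $\tau_+=4(C_0+1)$. If $\tau\ge\tau_+$, then (3) bounds all probabilities by $N^{-1/2}$, and Lemma 4 applies. We therefore consider $\tau\in[\tau_-,\tau_+]$, with a fixed $\tau_->1/\sqrt2$.

For a score vector $q\in\mathbb R^N$, define
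$$F=\tau\log_N\sum_bN^{q_b/\tau},\qquad\text{so that}\qquad x_b=N^{(q_b-F)/\tau}.$$
Fix a small $\delta>0$. Action $b$ is *heavy* if $q_b\ge F-\delta$, and *light* otherwise. Light actions have probability below $N^{-\delta/\tau_+}$. Let $\rho_+=\max(\rho,0)$ and $\eta=\delta^2/100$, and take $K$ from Lemma 2.

**Lemma 5.** *If $\delta$ is small enough, the following holds w.h.p. Let $j$ be any player and $\tau\in[\tau_-,\tau_+]$. Let $Y\ge0$ satisfy $\|Y\|_1\le1$, and suppose $\|q-A^j[\,\cdot\,,Y]\|_\infty\le\eta$. Then:*

*(i) $F\ge\tau+\|Y\|_2^2/(2\tau)-3\eta$.*

*(ii) Fewer than $K$ actions satisfy $q_b\ge F-2\delta$.*

*(iii) For every $i\ne j$ and every $\mathbf c$,*
$$\sum_{b\text{ light}}x_bA^i(b,\mathbf c)\le\frac{\rho_+}{\tau}\sum_{b\text{ light}}x_b+\delta.$$

*Proof.* Put $y=\|Y\|_2\le1$.

(i) Take $n=\lfloor\frac12N^{1-y^2/(2\tau^2)}\rfloor$. This lies in $[K,N/2]$ because $\tau_->1/\sqrt2$, and $z_n=y/\tau+o(1)$. By Lemma 2,
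$$F\ge\tau\log_Nn+q_{(n)}\ge\tau+\frac{y^2}{2\tau}-2\eta-o(1).$$

(ii) Lemma 2 gives $q_{(K)}\le\sqrt2y+2\eta$. Hence
$$F-q_{(K)}\ge\frac{(\sqrt2\tau-y)^2}{2\tau}-5\eta\ge\frac{(\sqrt2\tau_--1)^2}{2\tau_+}-5\eta>2\delta.$$

(iii) Let $\theta=\delta/2$, and apply Lemma 2 to $\ell_b=A^j[b,Y]/\tau+\theta A^i(b,\mathbf c)$. Its variance parameter satisfies
$$v\le y^2/\tau^2+2\theta\rho_+/\tau+\theta^2.$$
Since $\sqrt v\,z_n\le(v+z_n^2)/2$, we have $N^{\ell_{(n)}}\le N^{1+v/2+\eta}/n$ for $K\le n\le N/2$. Later terms are bounded by the term with $n=\lfloor N/2\rfloor$.

Let $E$ index the $K$ largest values of $\ell$. Summing gives $\sum_{b\notin E}N^{\ell_b}\le N^{1+v/2+2\eta}$. Using (i),
$$\sum_{b\notin E}x_bN^{\theta A^i(b,\mathbf c)}\le N^{\theta\rho_+/\tau+\theta^2/2+8\eta}.$$
The actions outside $E$ with $A^i(b,\mathbf c)>\rho_+/\tau+\theta$ therefore have total probability at most $N^{-\theta^2/2+8\eta}=o(1)$. The light actions in $E$ have total probability at most $KN^{-\delta/\tau_+}=o(1)$. As $|A^i|\le C_0$, the claim follows. ∎

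Choose $S\ge2$ with $(C_0+1)e^{1-S}\le\eta$. By (2) and (3), Lemma 5 applies to $q^i(t)$ at every $t\ge S$, with
$$Y^i(t)=\int_{[t-S,t)}x^{-i}(s)\,k_t(ds).$$
Let $\bar x^j(s)$ be $x^j(s)$ with its light entries set to zero. If $(i,a)$ is heavy at time $t$, define its *witness* at that time by
$$H=\int_{[t-S,t)}\bigotimes_{j\ne i}\bar x^j(s)\,k_t(ds),\qquad y=\|H\|_2\le\|H\|_1\le1.$$
Finally, let $\kappa(\tau)=\tau-(\rho_++\frac12)/\tau$. This function is strictly increasing. Since
$$\tau_c^2=\tfrac12+\Gamma_++\sqrt{\Gamma_+(1+\Gamma_+)}$$
and $\rho_+\le\Gamma_+$, we have $\kappa(\tau_c)\ge0$. The inequality is strict when $\Gamma>0$.

**Lemma 6.** *Suppose $\kappa_-:=\kappa(\tau_-)>0$ and $\delta$ is small enough. There is a constant $K'$ such that w.h.p., for all $\tau\in[\tau_-,\tau_+]$, all step sizes and all trajectories:*

*(i) In any interval of length $d$ contained in $[S,\infty)$, at most $K'(d+1)$ player–action pairs are ever heavy.*

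*(ii) If $(i,a)$ is heavy at $t\ge2S$, then its witness has $y>0$ and*
$$A^i[a,H/y]\ge r(\tau)-(p+2)\delta+\frac{\kappa_-}2(1-y).\tag{4}$$

*Proof.* (i) The function $F$ is $1$-Lipschitz in the supremum norm. By (3), an action heavy at $t$ satisfies $q_b\ge F-2\delta$ at all times within $\delta/(4C_0+2)$ of $t$. Divide the interval into pieces of at most that length, and apply Lemma 5(ii) at one time in each piece.

(ii) In the expression for $Y^i(t)$, split every $x^j(s)$ into its heavy and light parts, and expand the product. The contributions to $A^i[a,Y^i(t)]$ are as follows.

- The term with no light factor contributes $A^i[a,H]$.
- Terms with at least two light factors contribute $o(1)$. This is Lemma 1(i), with one of the light factors singled out.
- The $p-1$ terms with exactly one light factor have total mass at most $1-\|H\|_1\le1-y$. By Lemma 5(iii), they contribute at most $(1-y)\rho_+/\tau+(p-1)\delta$.

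Consequently,
$$q^i_a(t)\le A^i[a,H]+(1-y)\rho_+/\tau+p\delta.$$
On the other hand, $a$ is heavy and $0\le H\le Y^i(t)$. Lemma 5(i) gives $q^i_a(t)\ge\tau+y^2/(2\tau)-2\delta$. Now
$$\tau+\frac{y^2}{2\tau}-(1-y)\frac{\rho_+}\tau=r(\tau)y+(1-y)\Big(\tau-\frac{\rho_++y/2}{\tau}\Big)\ge r(\tau)y+\kappa_-(1-y).$$
If $(p+2)\delta\le\kappa_-/2$, it follows that
$$A^i[a,H]\ge\big(r(\tau)-(p+2)\delta\big)y+\frac{\kappa_-}2(1-y).$$
This excludes $y=0$. Dividing by $y\le1$ gives (4). ∎

We use the following construction in the next two parts. Suppose some action is heavy at a time $t_0\ge(m+3)S$. Let $B_m$ be the set of pairs that are heavy at some time in $[t_0-mS,t_0]$. By Lemma 6(i),
$$1\le|B_m|\le K'(mS+1).\tag{5}$$

A *selection* chooses, for each $(i,a)\in B_m$, one time in this interval at which it is heavy. Let $H_{i,a}$ be the resulting witness and $y_{i,a}$ its norm. Set $U^i(a,\cdot)=H_{i,a}/y_{i,a}$ for $(i,a)\in B_m$, and set all other rows to zero. Then $U\ge0$, $\|U\|_2^2=|B_m|$, and $U$ is supported on profiles built from $B_{m+1}$.

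For $m$ up to any fixed bound, Lemma 3 and (4) give, w.h.p. and for every selection,
$$\big(r(\tau)-(p+3)\delta\big)|B_m|+\frac{\kappa_-}2\sum_{(i,a)\in B_m}(1-y_{i,a})\le\sqrt{2|B_{m+1}|\,v(U)}.\tag{6}$$

### D. Proof of Theorem 1

**Part (a).** The range $\tau\ge\tau_+$ is covered by Lemma 4. For the remaining range, take $\tau_-=\tau_0$. Then $\kappa_->0$ and $r(\tau_-)>\lambda$. Choose $\delta$ small enough for Lemma 6 and such that
$$g:=\Big(\frac{r(\tau_-)-(p+3)\delta}{\lambda}\Big)^2>1.$$
This fixes $K'$ and $S$. Choose $m_0$ with $g^{m_0}>K'(m_0S+1)$.

Suppose some action is heavy at a time $t_0\ge(m_0+3)S$. Since $U\ge0$, we have
$$2v(U)\le2(1+\Gamma_+)\|U\|_2^2=\lambda^2|B_m|.$$
Thus (6) gives $|B_{m+1}|\ge g|B_m|$ for $0\le m<m_0$. Hence $|B_{m_0}|\ge g^{m_0}$, contradicting (5).

All probabilities are therefore below $N^{-\delta/\tau_+}$ after a bounded time, and Lemma 4 applies. On the original time axis, contraction begins by time $\ln(1+\|Q(0)\|_\infty)+3L$, from a Euclidean distance of at most $C\sqrt{NL}$. Before that time, (2) gives
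$$\|Q(t)-Q^*\|_\infty\le e^{-t}\|Q(0)\|_\infty+C\sqrt L.$$
These two estimates imply the stated bound.

**Part (b).** Write $r=r(\tau_0)<\lambda$, and take $\gamma>0$ with $r+3\gamma<\lambda$.

The average of the $p$ payoffs at a profile has variance $\lambda^2/(2p)$. It is independent of the deviations from that average. These deviations are all at most $1$ in modulus with a positive probability that does not depend on $N$. Hence, for fixed $z>0$,
$$\mathbb P\big(A^i(\mathbf a)\ge z\text{ for all }i\big)=N^{-pz^2/\lambda^2+o(1)}.\tag{7}$$
These events are independent across profiles. The set $\mathcal G$ of profiles satisfying the event with $z=r+3\gamma$ therefore has size $(1+o(1))\mathbb E|\mathcal G|=N^{\Sigma(\tau_0)-O(\gamma)}$ w.h.p.

Also $\mathbb E\sum_{b\ne a_i}N^{A^i(b,\mathbf a_{-i})/\tau_0}\le N^{r/\tau_0}$. By Markov's inequality, the condition
$$\sum_{b\ne a_i}N^{A^i(b,\mathbf a_{-i})/\tau_0}\le N^{(r+\gamma)/\tau_0}\qquad\text{for all }i\tag{8}$$
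fails with probability $o(1)$. It is independent of the payoffs at $\mathbf a$. The expected number of members of $\mathcal G$ that violate it is thus $o(\mathbb E|\mathcal G|)$. For small $\gamma$, w.h.p. at least $N^{\Sigma(\tau_0)-\epsilon}$ members satisfy (8).

Fix such a profile and any $\tau\in(0,\tau_0]$. Consider the box
$$\mathcal D_{\mathbf a}=\{q:\ \|q^i-A^i(\cdot,\mathbf a_{-i})\|_\infty\le\gamma/2\text{ for all }i\}.$$
On this box, (8) gives
$$1-x^i_{a_i}\le\sum_{b\ne a_i}N^{(q^i_b-q^i_{a_i})/\tau}\le\Big(\sum_{b\ne a_i}N^{(q^i_b-q^i_{a_i})/\tau_0}\Big)^{\tau_0/\tau}\le N^{-\gamma/\tau}.$$
So the map $q\mapsto R(x(q))/\sqrt L$ sends the box into its interior.

The derivative of $q^i\mapsto x^i$, as a map from $\ell^\infty$ to $\ell^1$, has norm at most $4(L/\tau)(1-x^i_{a_i})$. The reward map therefore has Lipschitz constant at most $C(L/\tau)e^{-\gamma L/\tau}$ in the supremum norm. This is at most $1/2$, uniformly in $\tau\le\tau_0$.

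The box thus contains a unique fixed point, which lies in its interior. For every $\alpha\in[0,1]$, the box is forward invariant and trajectories in it converge exponentially to that point. This proves (b) with $c=\gamma/\tau_0$.

Since $\Sigma(\tau_0)>0$ for $\tau_0\in[1/\sqrt2,\tau_c)$, parts (a) and (b) give the limit of $T_{\rm crit}$. ∎

### E. Proof of Theorem 2

Fix $\tau_-\in(1/\sqrt2,\tau_c)$ with $\kappa_->0$, depending only on $p$ and $\Gamma$. Take $\xi\in(0,1/20)$ small in terms of $\epsilon$, and then $\delta$ small in terms of $\xi$. Choose $\tau_1\in(\tau_-,\tau_c)$ with $r(\tau_1)\ge\lambda-\delta$. As before, it suffices to treat $\tau\in[\tau_1,\tau_+]$.

If eventually no action is heavy, Lemma 4 gives the first alternative. Assume instead that there are heavy actions at arbitrarily late times.

**The witnesses almost agree.** Choose $m_0$ with $(1+\delta)^{m_0}>K'((m_0+1)S+1)$, and put $t_*=(m_0+4)S$. Let $t_0\ge t_*$ be a time with a heavy action. By (5), some $m\in\{1,\dots,m_0\}$ satisfies $|B_{m+1}|\le(1+\delta)|B_m|$. Put $n=|B_m|$ and $J=[t_0-mS,t_0]$.

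For any selection, let $\Delta=\sum_{i<j}\|U^i-U^j\|_2^2$. Then $2v(U)=\lambda^2n-2\rho\Delta$, so
$$\sqrt{2nv(U)}\le\lambda n-\rho\Delta/\lambda.$$
Since $\rho>0$, inequality (6) yields
$$\Delta+\sum_{(i,a)\in B_m}(1-y_{i,a})\le C\delta n.\tag{9}$$

The *target* of a witness $H$ for $(i,a)$ is the profile $(a,\mathbf c)$, where $\mathbf c$ maximises $H$; ties are broken by a fixed rule. As $H(\mathbf c)\ge y^2$, we have $\|H/y-e_{\mathbf c}\|_2^2\le2(1-y)$. Let $P_i$ be the set of targets of player $i$ under the selection. By (9) and the triangle inequality,
$$|P_i\triangle P_j|=\|\mathbf 1_{P_i}-\mathbf 1_{P_j}\|_2^2\le C\delta n.\tag{10}$$

**Most pairs belong to good profiles.** Call a pair in $B_m$ *steady* if, at all its heavy times in $J$, it has the same target and satisfies $y\ge1-\xi/2$. At most $C\delta n/\xi$ pairs are not steady, for two reasons.

- Selecting a time with $y<1-\xi/2$ wherever one exists, (9) bounds the number of such pairs.
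- For distinct players $i,j$, take two selections that agree for $j$ and give different targets for $i$ wherever possible. By (10), both versions of $P_i$ are within $C\delta n$ of the same set $P_j$. This bounds the number of actions of $i$ whose target changes.

Call a profile *good* if all its $p$ pairs lie in $B_m$, are steady, and have that profile as their target. Fix one selection. By (10), all but $C\delta n$ pairs have their target in $\bigcap_jP_j$. Each unsteady pair prevents at most one profile in this intersection from being good. Hence all but $C\delta n/\xi$ pairs belong to good profiles.

**There is only one good profile.** Let $\mathbf a$ be good, and let $(i,a_i)$ be heavy at $t\in J$. Its witness satisfies $H(\mathbf a_{-i})\ge y^2\ge1-\xi$. Since $k_t([t-2\xi,t))=1-e^{-2\xi}>\xi$, all the other actions of $\mathbf a$ are heavy at some time in $[t-2\xi,t)$.

If $t\ge\min J+4\xi$, a second application shows that $(i,a_i)$ is itself heavy at some time in $[t-4\xi,t)$. Its set of heavy times is closed. It follows that for every $t'\in[\min J,t]$, its first heavy time from $t'$ onwards is at most $t'+4\xi$.

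Define $X^j(t)=\int_0^te^{s-t}x^j(s)\,ds$. Its coordinates are $1$-Lipschitz and sum to at most $1$. At each heavy time of $(i,a_i)$ in $J$, we have $X^j_{a_j}\ge1-\xi$ for all $j\ne i$. Therefore
$$X^j_{a_j}(\min J)\ge1-5\xi>\tfrac12\qquad\text{for every }j.$$
At most one profile has this property, so $n\le p+C\delta n/\xi$.

Take $\delta$ so small that $C\delta/\xi<1/(2p)$. Then $n\le2p$, and the number of exceptional pairs is less than one. Thus $B_m$ consists exactly of the $p$ pairs of one good profile $\mathbf a$.

**The profile persists.** One action of $\mathbf a$ is heavy at $t_0$, and all the others are heavy within time $2\xi$ before it. By the preceding step, each has a heavy time within $4\xi$ of every point of $J$. Hence $X^j_{a_j}\ge1-5\xi$ throughout $J$, for every $j$.

There is also a heavy time in $[t_0-2,t_0-1]$. Repeat the argument from that time, and continue while the chosen time is at least $t_*$. Consecutive intervals overlap, so they give the same profile. Letting $t_0\to\infty$, we obtain a single profile with
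$$X^j_{a_j}(t)\ge1-5\xi\qquad\text{for all }t\ge t_*\text{ and all }j.$$

Since $x^j=X^j+\dot X^j$, the lower limit of the time average of $\prod_jx^j_{a_j}$ is at least $1-5p\xi$. Moreover, (4) and $H(\mathbf a_{-i})\ge1-\xi$ give $A^i(\mathbf a)\ge\lambda-C\xi$. For small $\xi$, this is the second alternative.

**Counting profiles.** The lower bound is Theorem 1(b). For the upper bound, suppose $\mathbf a$ has probability above $1/2$ in a QRE. Applying the argument above to the constant trajectory shows that its only heavy actions are those of $\mathbf a$.

The same actions are the heavy ones for any smaller fixed threshold $\delta'$. In Lemma 6 with $\delta'$ in place of $\delta$, we then have $H/y=e_{\mathbf a_{-i}}$. So $A^i(\mathbf a)\ge r(\tau)-(p+2)\delta'$ for all $i$. By (7) and Markov's inequality, w.h.p. at most $N^{\Sigma(\tau)+C\delta'}$ profiles satisfy this. Since $\delta'$ is arbitrary, the count follows. ∎

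### F. Proof of Theorem 3

Suppose player $i$ has both sets of actions described in the theorem, and let $s=\prod_{j\ne i}\|x^j\|_2$. At a QRE,
$$R^i_a-R^i_b=T\ln(x^i_a/x^i_b).$$
Every reward in the first set thus exceeds every reward in the second by at least $T\ln(\epsilon/\delta)$. On one of the two sets, all rewards have modulus at least half that amount. Lemma 1(ii) gives
$$s\ge\Lambda T,\qquad\Lambda=\frac{\sqrt\epsilon\,\ln(\epsilon/\delta)}{2C_0}.\tag{11}$$
We can make $\Lambda$ as large as we wish by decreasing $\delta$. In the second case of the theorem, $s/T\le c^{-(p+1)/2}$, which contradicts (11).

Consider the first case. At most $\epsilon N/2$ actions have probability above $2/(\epsilon N)$. So at least $\epsilon N/2$ have probability in $[\epsilon/N,\,2/(\epsilon N)]$. Their normalised rewards $R^i_a/s$ lie in an interval of length $\ln(2/\epsilon^2)/\Lambda$. For large $\Lambda$, this length is at most $w:=\epsilon/24$.

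We exclude such clustering by sparse approximation, in the spirit of Rudelson and Vershynin (2008). Choose $\zeta>0$ with $(pC_0\zeta/w)^2\le\epsilon/4$. Let $\mathcal N$ be a $\zeta/2$-net of the unit vectors with at most $\gamma N$ nonzero entries. It can be chosen with
$$|\mathcal N|\le\binom N{\lfloor\gamma N\rfloor}(6/\zeta)^{\gamma N}.$$

For a fixed tuple $\mathbf h\in\mathcal N^{p-1}$, the coordinates of $R^i(\mathbf h)$ are independent standard Gaussians. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990), their empirical distribution function is uniformly within $\epsilon/16$ of the Gaussian one, except with probability $2e^{-\epsilon^2N/128}$. Fix $\gamma>0$ small enough for a union bound over $\mathcal N^{p-1}$. Then w.h.p., for every $\mathbf h$, each interval of length $3w$ contains fewer than $\epsilon N/4$ coordinates of $R^i(\mathbf h)$.

By (11), every $j\ne i$ satisfies $\|x^j\|_2\ge s\ge c\Lambda/\sqrt N$. Deleting the entries of $x^j$ that are at most $1/(\gamma N)$ leaves at most $\gamma N$ nonzero entries. The deleted part has Euclidean norm at most $(\gamma N)^{-1/2}$. For large $\Lambda$, the vector $x^j/\|x^j\|_2$ is therefore within $\zeta$ of some $h^j\in\mathcal N$.

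Lemma 1(ii) now gives
$$\|R^i(x)/s-R^i(\mathbf h)\|_2\le pC_0\zeta\sqrt N.$$
These two vectors differ by more than $w$ in at most $\epsilon N/4$ coordinates. At least $\epsilon N/4$ coordinates of $R^i(\mathbf h)$ thus lie in one interval of length $3w$, which is a contradiction. ∎
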